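# Tight Communication Bounds for Distributed Euclidean Clustering in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, how many bits $s$ sites must exchange to build a $(1+\varepsilon)$-coreset for $k$-means or $k$-median on $n$ points of $[\Delta]^d$. For $k\ge2$, the answer in the coordinator model is
$$sk+dk\log\Delta+\frac{dk}{\varepsilon^2}\,\min\{1,s\varepsilon^2\}^{3/(d+3)}.$$
In the blackboard model, $s$ replaces $sk$. The best previous protocols for $k$-means, due to Cohen-Addad, Wang, Woodruff and Zhou (2026), have $dk/\varepsilon^4$ as the last term, and $s\log(n\Delta)$ as the first term on the blackboard. Our bounds are tight for $(k,z)$-clustering with any $1\le z\le2$, and our protocols improve on the previous ones for every $z\ge1$.

## 1 Introduction

Euclidean $(k,z)$-clustering asks for a set $C\subset\mathbb R^d$ of at most $k$ centers that minimizes
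$$\operatorname{cost}(X,C)=\sum_{x\in X}\operatorname{dist}(x,C)^z$$
for a given dataset $X$. The exponents $z=1$ and $z=2$ give $k$-median and $k$-means. A $(1+\varepsilon)$-coreset is a weighted point set that reproduces the cost of every such $C$ within a factor $1\pm\varepsilon$. The number of points that a coreset needs is now known. Up to logarithmic factors it is $k\varepsilon^{-2}\min\{\varepsilon^{-z},k^{z/(z+2)}\}$ [CLSS22, HLW24, HHLX26].

When $X\subseteq[\Delta]^d$ is spread over $s$ sites, the relevant measure is the number of bits exchanged. Balcan, Ehrlich and Liang [BEL13] gave a sampling protocol for coresets. Chen, Sun, Woodruff and Zhang [CSWZ16] studied constant-factor approximation. Cohen-Addad, Wang, Woodruff and Zhou [CWWZ26] then reduced the price of a coreset point to $\tilde O(d)$ bits, which gives the best bounds we are aware of. The same price appears in recent streaming algorithms [WWXZ26].

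These protocols are optimal in the number of points they send, but a lower bound on points is not a lower bound on bits. For bits, Zhu, Tian, Huang and Huang [ZTHH24] proved $\Omega(dk\log\Delta+dk\min\{\varepsilon^{-2},d/\log d\})$, already for one site. This leaves a polynomial gap in high dimension. It also leaves open how the accuracy interacts with the number of sites.

### 1.1 Our Contributions

We settle both questions for $k$-median and $k$-means. Throughout, $z\ge1$ is a constant, $\lambda=\log_2(n\Delta)$, and $\tilde O(\cdot)$ hides factors polynomial in $\log(sdk\lambda/\varepsilon)$. As in [CWWZ26], it does not hide powers of $\lambda$. Define
$$\Gamma=\begin{cases}1&z\le2,\\ \min\{\varepsilon^{2-z},k^{1-2/z}\}&z>2,\end{cases}\qquad V=\frac{\Gamma}{\varepsilon^2},\qquad T=dkV\cdot\min\Big\{1,\ \lambda^2\Big(\frac sV\Big)^{3/(d+3)}\Big\}.$$

**The coordinator model.** Each site has a private channel to a coordinator. The coordinator holds no input and must produce the coreset.

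**Theorem 1.1 (Coordinator model).** *There is a private-coin protocol that, with probability at least $0.9$, produces a $(1+\varepsilon)$-coreset for $(k,z)$-clustering using $\tilde O(sk+dk\log\Delta+T)$ bits in the coordinator model.*

We always have $T\le dk/\varepsilon^{\max\{2,z\}}$. This is smaller by a factor $\varepsilon^{-2}$ than the term $dk/\min\{\varepsilon^4,\varepsilon^{2+z}\}$ of [CWWZ26]. The bound $dkV$ is also polynomially smaller than $d$ times the optimal coreset size above, so it improves on their refinement for $k$-median as well.

In low dimension the saving is larger. For $z\le2$ and $s\le\varepsilon^{-2}$, ignoring logarithms, $T$ equals $ks^{3/4}\varepsilon^{-1/2}$ on the line, $ks^{3/5}\varepsilon^{-4/5}$ in the plane, and $k\sqrt s/\varepsilon$ in three dimensions.

| Model | Reference | Bits for $k$-means |
|---|---|---|
| Coordinator | [BEL13] with optimal coresets | $\tilde O(sdk\lambda+dk\lambda/\varepsilon^4)$ |
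| Coordinator | [CWWZ26] | $\tilde O(sk+dk\lambda+dk/\varepsilon^4)$ |
| Coordinator | Theorem 1.1 | $\tilde O\big(sk+dk\log\Delta+\frac{dk}{\varepsilon^2}\min\{1,\lambda^2(s\varepsilon^2)^{3/(d+3)}\}\big)$ |
| Blackboard | [CSWZ16], constant factor only | $\tilde O((s+dk)\lambda^2)$ |
| Blackboard | [CWWZ26] | $\tilde O(s\lambda+dk\lambda+dk/\varepsilon^4)$ |
| Blackboard | Theorem 1.2 | $\tilde O\big(s+dk\log\Delta+\frac{dk}{\varepsilon^2}\min\{1,\lambda^2(s\varepsilon^2)^{3/(d+3)}\}\big)$ |

*Figure 1: Communication cost of distributed $k$-means.*

**The blackboard model.** Every message is visible to all sites and is paid for once. Anyone who reads the board must be able to decode the coreset.

**Theorem 1.2 (Blackboard model).** *There is a private-coin protocol that, with probability at least $0.9$, produces a $(1+\varepsilon)$-coreset for $(k,z)$-clustering using $\tilde O(s+dk\log\Delta+T)$ bits in the blackboard model.*

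In both theorems the coreset has nonnegative weights and the offline size stated in Theorem 2.2.

**Lower bounds.** For $z\le2$, every term in these bounds is needed.

**Theorem 1.3 (Lower bounds).** *For each $z\ge1$ there is a constant $c_z$ with the following property. Let $k\ge2$, $s,d\ge1$, $\varepsilon\le1/c_z$, $n\ge2k(s+\varepsilon^{-2})$ and $\Delta\ge c_zk^2\sqrt d/\varepsilon^2$. In either model, a public-coin protocol that produces a $(1+\varepsilon)$-coreset with probability at least $2/3$ uses*
$$\Omega\Big(s+dk\log\Delta+\frac{dk}{\varepsilon^2\log^8(1/\varepsilon)}\min\{1,s\varepsilon^2\}^{3/(d+3)}\Big)$$
*bits. In the coordinator model it also uses $\Omega(sk)$ bits.*

For $1\le z\le2$, the upper and lower bounds differ by a factor $\tilde O(\lambda^2)$. The factor is $\tilde O(1)$ if $d\ge\log(1/\varepsilon)$, or if $s\ge\varepsilon^{-2}$, or if $n$ and $\Delta$ are polynomial in the other parameters. For $z>2$, a further gap of at most $\Gamma$ remains. Our results concern communication only: several local steps use exhaustive search, and we do not claim polynomial running time.

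**Techniques and their origins.** Two earlier results are closest to our trade-off. Li, Lin and Woodruff [LLW23] showed that sketching the hinge loss on one machine in fixed dimension takes about $\varepsilon^{-2d/(d+3)}$ space, building on approximation by zonotopes [BLM89, Mat96]. Huang and Yi [HY14] derived trade-offs between sites and accuracy for distributed range counting from discrepancy bounds. For clustering we must also handle $k$ centers and relative error, with a linear dependence on $k$ and a polynomial dependence on $d$.

Our high-dimensional estimator uses the multilevel Monte Carlo method of Giles [Gil08], which has been applied to gradient compression [ZHL25] and distributed norm estimation [WXZ26]. Sampling the difference between the cost of a point and that of its approximate center is standard [BEL13, HLW24]. For $z>2$, the form of $V$ is that of the coreset bounds for doubling metrics [CSS21, HHLX26]. Other tools are credited where they are used.

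## 2 Preliminaries

The input is a nonempty multiset $X=X_1\uplus\dots\uplus X_s$ of at most $n$ points of $[\Delta]^d$, where $n,\Delta\ge2$. We assume $\varepsilon\le1/2$. A *query* is a nonempty set of at most $k$ points of $\mathbb R^d$. We write $\mathrm{OPT}(Y)$ for the least cost of a query on $Y$, and $\mathrm{OPT}=\mathrm{OPT}(X)$. The notation $a\lesssim b$ means $a=O(b)$ with a constant that depends only on $z$.

**Definition 2.1.** A $(1+\varepsilon)$-*coreset* of $X$ is a finite set $S\subset\mathbb R^d$ with weights $w\ge0$ such that $\sum_{p\in S}w(p)\operatorname{dist}(p,C)^z\in(1\pm\varepsilon)\operatorname{cost}(X,C)$ for every query $C$.

As in [CWWZ26], $S$ need not be a subset of $X$.

**Theorem 2.2 ([CLSS22, HLW24]).** *Every finite multiset in $\mathbb R^d$ has a $(1+\varepsilon)$-coreset consisting of at most $k\varepsilon^{-2}\min\{\varepsilon^{-z},k^{z/(z+2)}\}\operatorname{polylog}(k/\varepsilon)$ of its own points.*

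**Theorem 2.3 ([LMPV17]).** *Let $G$ be a $t\times d$ matrix with independent $N(0,1/t)$ entries. For all $u,v\in\mathbb R^d$, the variable $(\|Gu\|-\|u\|)-(\|Gv\|-\|v\|)$ has subgaussian norm $O(\|u-v\|/\sqrt t)$.*

The next speaker is chosen by the coordinator, or is determined by the board and the public coins. Communication is measured in the worst case, and a protocol aborts if it would exceed its stated budget. By Newman's argument [New91], we may use public coins.

**Lemma 2.4.** *A public-coin protocol with accuracy $\varepsilon/3$ and success probability $0.91$ yields a private-coin protocol with accuracy $\varepsilon$ and success probability $0.9$, at an extra cost of $\tilde O(s)$ bits.*

*Proof.* Let $Y$ be a multiset of at most $n$ grid points. Take a $(1+\varepsilon/20)$-coreset $S\subseteq Y$ from Theorem 2.2. A distant query shows that its weights are at most $2n$. Rounding them to multiples of $\varepsilon/(20|S|)$ gives a $(1+\varepsilon/10)$-coreset described by $b=\operatorname{poly}(dk\lambda/\varepsilon)$ bits. Fix one such description for each $Y$.

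Each site replaces its input by a fixed smallest multiset with the same description. This changes all costs by a factor $1\pm\varepsilon/4$ and leaves $2^{O(sb)}$ possible inputs. By Hoeffding's inequality and a union bound, there is a list of $O(sb)$ coin outcomes of which at least $90\%$ succeed on each of these inputs. One party picks an index into the list and sends it to all sites. ∎

## 3 Technical Overview

**Why sending a coreset is wasteful.** Up to the precision that matters, there are only $\exp(\tilde O(dk))$ queries. It therefore suffices to estimate the cost of one unknown query with constant probability and to repeat this $\tilde O(dk)$ times. The receiver then searches for a dataset that agrees with the estimates. Only $\tilde O(k)$ *anchors*, which form a rough solution, must be sent in advance.

**High dimension.** For $z\le2$, one estimate needs $\tilde O(\varepsilon^{-2})$ samples. Sending each sample to accuracy $\varepsilon$ by a random projection would cost another factor $\varepsilon^{-2}$. We instead telescope over the dimension of the projection. Passing from dimension $2^{\ell-1}$ to $2^\ell$ costs $\tilde O(2^\ell)$ bits per sample and has variance $\tilde O(2^{-\ell})$. Each level therefore costs $\tilde O(\varepsilon^{-2})$ bits.

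**Low dimension.** Each site cuts its data into about $kh^{-d}$ cells of relative diameter $h$ and sends their sizes and centroids. These determine the affine part of the cost on each cell. The remainder is at most about $h$ everywhere. We choose the cells so that its average absolute value is about $h^2$, for all queries at once. Sampling the remainder then has variance about $h^3$. The total cost is about $skh^{-d}+kh^3/\varepsilon^2$, which is balanced at $h^{d+3}=s\varepsilon^2$.

**Lower bounds.** By moving pairs of centers apart and extrapolating, we read off sums of the form $\sum_x|\langle\theta,x\rangle-b|$ from any coreset. These sums reveal the sum of $s$ bit vectors encoded by the sites, with error well below its standard deviation. That is possible only if the sites send a constant fraction of their bits.

## 4 Clustering Protocols in the Blackboard Model

In this section, "the coordinator" is any reader of the board. Figure 2 summarizes the protocol.

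> 1. Compute anchors, radii and approximate cluster sizes (Section 4.1).
> 2. If $\lambda^2(s/V)^{3/(d+3)}\ge1$, use the estimator of Section 4.3. Otherwise, send the cell summaries once and use the estimator of Section 4.4.
> 3. Run the estimator $\tilde O(dk)$ times and take medians.
> 4. Find a dataset that agrees with the medians, and output a coreset of it (Section 4.2).

*Figure 2: Outline of the protocol.*

### 4.1 Bicriteria Approximation

We use successive sampling [MP04, CSWZ16] on local summaries, but we sample without regard to their weights. The number of rounds then does not depend on $n$ or $\Delta$.

**Lemma 4.1.** *With probability $0.99$ and $\tilde O(s+dk\log\Delta)$ bits, the sites can publish a set $A\subseteq[\Delta]^d$ of $\tilde O(k)$ anchors with the following property. The owner of each point $x$ knows the index of an anchor $a(x)$ and a radius $r_x\ge\|x-a(x)\|$, which is zero or a power of two, and $\sum_xr_x^z\lesssim\log(2sk)\,\mathrm{OPT}$.*

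*Proof.* Let $C^*$ be an optimal query for $X$. Each site picks the best set of at most $k$ centers among its own points. Moving each center of $C^*$ to its nearest point of $X_i$ shows that this set has cost at most $2^z\operatorname{cost}(X_i,C^*)$. Call the local centers *items*, and let $w_y$ be the number of local points served by item $y$. There are at most $sk$ items, and $\sum_yw_y\operatorname{dist}(y,C^*)^z\lesssim\mathrm{OPT}$.

All items start in an active set $U$. While $U\ne\emptyset$, perform the following round.

1. Draw $O(k\log(2sk))$ independent uniform items from $U$ and add them to $A$.
2. For each $y\in U$, find $a(y)\in A$ and $\rho_y$ with $\|y-a(y)\|\le\rho_y\le16\operatorname{dist}(y,A)$. On the blackboard, take $\rho_y=\operatorname{dist}(y,A)$.
3. Retire the $\lceil|U|/2\rceil$ items with the smallest keys $\lceil\log_2(w_y\rho_y^z)\rceil$, where $\log_20=-\infty$.

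There are $O(\log(2sk))$ rounds. Step 1 needs the number of active items at each site and $\tilde O(dk\log\Delta)$ bits of coordinates. Step 3 is a binary search over $O(\log(nd\Delta))$ keys in which the sites report counts, with ties broken by site order. It costs $\tilde O(s)$ bits.

Fix a round. Group $U$ by nearest center of $C^*$, and sort each group by distance to its center. With probability $1-1/\operatorname{poly}(2sk)$, the sample hits the first $\lceil|U|/(2k)\rceil$ items of every group that has that many. Then more than half of the items of $U$ satisfy $\operatorname{dist}(y,A)\le2\operatorname{dist}(y,C^*)$. Comparing the retired items with these gives
$$\sum_{y\text{ retired in this round}}w_y\rho_y^z\le2\cdot32^z\sum_yw_y\operatorname{dist}(y,C^*)^z\lesssim\mathrm{OPT}.$$

For a point $x$ served by item $y$, use the values from the round in which $y$ retired. Set $a(x)=a(y)$, and let $r_x$ be $\|x-y\|+\rho_y$, rounded up to a power of two if it is nonzero. Summing over the rounds proves the lemma. ∎

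Let $n_a=|\{x:a(x)=a\}|$. Let $\alpha$ be a sufficiently large constant multiple of $\log(2sk)$, and put $\eta=c\varepsilon/\alpha$ for a sufficiently small constant $c>0$.

**Lemma 4.2.** *With probability $0.99$ and $\tilde O(s+k\min\{s,\varepsilon^{-2}\})$ bits, the sites can publish $\hat n_a\in(1\pm\eta)n_a$ for all $a\in A$.*

*Proof.* If $s\le\varepsilon^{-2}$, every site writes its local counts, rounded to powers of $1+\eta$.

Otherwise we use Cohen's estimator [Coh97]. For each anchor, in each of $q=O(\eta^{-2}\log(2|A|))$ trials, every site draws an exponential variable whose rate is its local count. Rate zero gives the value $\infty$. The minimum over the sites is exponential with rate $n_a$. With probability $0.995$, the average of the $q$ minima is $(1\pm\eta/4)/n_a$ for every $a$ with $n_a>0$.

Let $M=q|A|$. With probability $0.998$, all finite minima lie in $[1/(1000Mn),1000M]$. We clip finite values to this range and round them to powers of $1+\eta/4$, so that each has $\tilde O(1)$ bits. The $M$ minima are then found by parallel binary search, in $\tilde O(1)$ passes. In one pass, each site in turn lists the indices at which its value is below the current threshold, omitting those already listed in that pass. A pass costs $O(s+M\log M)$ bits. ∎

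**Adjusting the radii.** Put $\Phi_i=\sum_{x\in X_i}r_x^z$ and $\Phi=\sum_i\Phi_i$. Each site announces $\hat\Phi_i$, which is $\Phi_i$ rounded up to a power of two, or zero if $\Phi_i=0$. Let $\hat\Phi=\sum_i\hat\Phi_i\in[\Phi,2\Phi]$.

If $\Phi=0$, the anchors with weights $\hat n_a$ form a $(1+\eta)$-coreset. We shrink it by Theorem 2.2 and stop. Otherwise $\mathrm{OPT}>0$. Then $X$ has more than $k$ distinct grid points, so $\mathrm{OPT}\ge2^{-z}$.

For each anchor with $\hat n_a>0$, let $\underline r_a$ be the least power of two that is at least $(\hat\Phi/(|A|\hat n_a))^{1/z}$. Replace $r_x$ by $\max\{r_x,\underline r_{a(x)}\}$, and recompute $\Phi$, $\hat\Phi_i$ and $\hat\Phi$. This increases $\Phi$ by at most a constant factor. From now on,
$$\Phi\le\alpha\,\mathrm{OPT},\qquad r_x^z\gtrsim\frac{\Phi}{|A|\,n_{a(x)}}.\tag{1}$$
The radii are powers of two with $1/(2n|A|)\le r_x^z\le\alpha n(\sqrt d\Delta)^z$. They take $\tilde O(\lambda)$ values, and each is described by $\tilde O(1)$ bits.

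**Sampling.** We draw samples by the lazy sampling of [CWWZ26]. The coordinator picks site $i$ with probability $\hat\Phi_i/\hat\Phi$. That site picks $x\in X_i$ with probability $r_x^z/\hat\Phi_i$, and picks $\bot$ with the remaining probability. Thus $x$ is drawn with probability exactly $r_x^z/\hat\Phi$. All sampled variables below are defined to be zero on $\bot$.

For a fixed query $C$, write
$$D(u)=\operatorname{dist}(u,C),\qquad R_x=D(a(x))+r_x,\qquad W=\sum_xR_x^z.$$
Since $D(x)\le R_x\le D(x)+2r_x$, we have
$$\Phi\le W\lesssim\alpha\operatorname{cost}(X,C).\tag{2}$$
The next lemma controls the variance of both estimators.

**Lemma 4.3.** *If $0<\beta\le1$ and $1/\beta=\tilde O(1/\varepsilon)$, then*
$$\Phi\sum_xr_x^{2-z}\min\{R_x,r_x/\beta\}^{2z-2}\le\tilde O(\Gamma)\,W^2.$$

*Proof.* Let $u_x=\min\{R_x/r_x,1/\beta\}\ge1$. The summand is $r_x^zu_x^{2z-2}\le R_x^zu_x^{z-2}$, so the left side is at most $\Phi W\max_xu_x^{z-2}$. For $z\le2$ this is at most $W^2$. For $z>2$ it is at most $\beta^{2-z}W^2$. Moreover, (1) and $n_aD(a)^z\le W$ give $u_x^z\lesssim|A|W/\Phi$. So for $z>2$ the left side is also
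$$\lesssim\Phi W(|A|W/\Phi)^{1-2/z}\le|A|^{1-2/z}W^2.\qquad∎$$

### 4.2 $(1+\varepsilon)$-Coreset Construction from Cost Estimates

Condition on the success of Section 4.1. An *estimator* is a randomized subprotocol whose messages determine a number $\operatorname{Est}(C)$ for every query $C$, such that each fixed $C$ satisfies
$$\mathbb E\big(\operatorname{Est}(C)-\operatorname{cost}(X,C)\big)^2\lesssim\eta^2W^2.\tag{3}$$

**Lemma 4.4.** *From $\tilde O(dk)$ independent runs of an estimator, the coordinator can compute a $(1+\varepsilon)$-coreset of $X$ with probability $0.99$.*

*Proof.* Put $\delta=\varepsilon/50$. Let $\mathcal Y$ be the family of multisets $Y$ of at most $n$ grid points with $\mathrm{OPT}(Y)\ge2^{-z}$ and $\operatorname{cost}(Y,A)\le\alpha\,\mathrm{OPT}(Y)$. It contains $X$.

Fix $a_0\in A$ and let $\Lambda=\sqrt d\Delta/\eta$. For every $a\in A$ and every power of two $\tau\in[1/n,4\Lambda]$, take an $\eta\tau$-net of the ball of radius $\tau$ around $a$, with at most $(3/\eta)^d$ points. Add one point $c_\infty$ with $\|c_\infty-a_0\|>\Lambda$. Let $\mathcal N$ be the set of queries made of these points. Then $\log|\mathcal N|=\tilde O(dk)$.

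We claim that for every query $C$ there are $C'\in\mathcal N$ and $\gamma>0$ with
$$\gamma\operatorname{cost}(Y,C')\in(1\pm\delta)\operatorname{cost}(Y,C)\quad\text{for all }Y\in\mathcal Y.\tag{4}$$
If $D(a_0)>\Lambda$, then every grid point $y$ has $D(y)\in(1\pm\eta)D(a_0)$ and $\|y-c_\infty\|\in(1\pm\eta)\|a_0-c_\infty\|$. So $C'=\{c_\infty\}$ works.

Otherwise, delete the centers that are nearest to no grid point. The remaining centers are within $2\Lambda$ of $a_0$. Move each such center $c$ to a net point within distance $2\eta(\operatorname{dist}(c,A)+1/n)$, and call the result $C'$. For a grid point $y$ we have $\operatorname{dist}(c,A)\le\|c-y\|+\operatorname{dist}(y,A)$. Hence
$$|\operatorname{dist}(y,C')-D(y)|\le2\eta\big(D(y)+\operatorname{dist}(y,A)+1/n\big).$$
The cost of $Y$ therefore changes by $O(\eta)(\operatorname{cost}(Y,C)+\operatorname{cost}(Y,A)+1)=O(\eta\alpha)\operatorname{cost}(Y,C)$. This proves (4) with $\gamma=1$.

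By (2), (3) and Markov's inequality, one run estimates a fixed query within a factor $1\pm\delta$ with probability at least $3/4$. Take medians of $O(\log|\mathcal N|)$ runs. With probability $0.99$, they lie in $(1\pm\delta)\operatorname{cost}(X,C')$ for all $C'\in\mathcal N$.

The coordinator finds any $Y\in\mathcal Y$ for which the medians have this property. One exists, namely $X$. By (4), every query satisfies
$$\Big(\frac{1-\delta}{1+\delta}\Big)^2\le\frac{\operatorname{cost}(Y,C)}{\operatorname{cost}(X,C)}\le\Big(\frac{1+\delta}{1-\delta}\Big)^2.$$
The coordinator outputs a $(1+\delta)$-coreset of $Y$ from Theorem 2.2. ∎

### 4.3 Cost Estimation in Any Dimension

**Lemma 4.5.** *With probability $0.99$, the coordinator can obtain the $\tilde O(dk)$ runs of an estimator needed in Lemma 4.4 using $\tilde O(dkV)$ bits.*

*Proof.* **Messages.** Let $x$ be a point with $a=a(x)$ and $r=r_x$. For $\ell\ge1$, a *level-$\ell$ message* about $x$ uses a fresh public matrix $G$ as in Theorem 2.3, with $t=2^\ell$ rows. The site rounds each coordinate of $Gx$ to the nearest multiple of $r/t$. This gives a vector $y$ with $\|y-Gx\|\le r/\sqrt t$. It sends $r$, the index of $a$, and the integers $ty_j/r$ modulo a number $\mu$. Modular quantization of this kind appears in [DGM+21].

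The coordinator knows $Ga$, and $t(Gx-Ga)_j/r$ is a centered Gaussian of variance at most $t$. The whole protocol will send $\tilde O(dkV)$ coordinates. So for some $\mu$ with $\log\mu=\tilde O(1)$, all these Gaussians have absolute value below $\mu/4$ with probability $0.99$. On this event, the coordinator recovers every $y$. We analyze the estimator defined by the true vectors $y$, without conditioning on the event. A level-$\ell$ message has $\tilde O(2^\ell)$ bits.

**Distances.** For a query $C$, let $D_\ell(x)$ be
$$\min_{c\in C}\big\{\|y-Gc\|-\|G(a-c)\|+\|a-c\|\big\},$$
clipped to the interval $[0,R_x]$, which contains $D(x)$. Set $D_0(x)=D(a)$.

Apply Theorem 2.3 with $u=x-c$ and $v=a-c$. The expression in braces differs from $\|x-c\|$ by a variable of subgaussian norm $O(r/\sqrt t)$. The maximum of $k$ such errors has second moment $O(r^2\log(2k)/t)$. Hence, for all $\ell\ge0$,
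$$\mathbb E\big(D_\ell(x)^z-D(x)^z\big)^2\lesssim2^{-\ell}\log(2k)\,r_x^2R_x^{2z-2}.\tag{5}$$

**The estimator.** Let $L=\lceil\log_2(\eta^{-2}\log(2k))\rceil$ and $\chi_x=\mathbf 1[r_x\ge\eta R_x]$. For $1\le\ell\le L$, draw a sample $x$ and send messages of levels $\ell$ and $\ell-1$ about it. Level $0$ needs no message. Define
$$Z_\ell=\chi_x\,\hat\Phi\,r_x^{-z}\big(D_\ell(x)^z-D_{\ell-1}(x)^z\big).$$
The coordinator can evaluate $Z_\ell$ for every query. By (5) and Lemma 4.3 with $\beta=\eta$, we have $\mathbb EZ_\ell^2\le2^{-\ell}\tilde O(\Gamma)W^2$.

Let $\bar Z_\ell$ be the mean of $\lceil2^{-\ell}\tilde O(V)\rceil$ independent copies of $Z_\ell$, enough to make its variance at most $\eta^2W^2/L$. Put
$$\operatorname{Est}(C)=\sum_{a\in A}\hat n_aD(a)^z+\sum_{\ell=1}^L\bar Z_\ell.$$
The levels are independent, so the variance is at most $\eta^2W^2$. Since $2^L=\tilde O(V)$, one run costs $\tilde O(V)$ bits.

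The expectation telescopes to
$$\sum_a\hat n_aD(a)^z+\sum_x\chi_x\big(\mathbb ED_L(x)^z-D(a(x))^z\big).$$
It differs from $\operatorname{cost}(X,C)$ for three reasons.

- Using $\hat n_a$ in place of $n_a$ contributes at most $\eta W$.
- A point with $\chi_x=0$ contributes $|D(x)^z-D(a(x))^z|\le zr_xR_x^{z-1}\le z\eta R_x^z$.
- A point with $\chi_x=1$ contributes $O(\eta R_x^z)$, by (5) at level $L$.

The bias is therefore $O(\eta W)$, and (3) holds. ∎

### 4.4 Cost Estimation in Low Dimension

Suppose a multiset is partitioned into cells, and let $\bar x$ be the centroid of the cell containing $x$. For a query $C$, let $\xi(u)$ be the gradient at $u$ of $\|\cdot-c\|^z$, where $c$ is the center nearest to $u$. Ties are broken by a fixed rule, and $\xi(u)=0$ if $u=c$. Define the *remainder*
$$g(x)=D(x)^z-D(\bar x)^z-\langle\xi(\bar x),x-\bar x\rangle.$$
The linear term sums to zero over each cell, so
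$$\sum_xD(x)^z=\sum_xD(\bar x)^z+\sum_xg(x).\tag{6}$$

We write $\Xi$ for any factor bounded by a polynomial in $d$ and $\log(2/h)$, where the polynomial depends only on $z$. The following lemma is proved in Appendix A.

**Lemma 4.6.** *Let $0<h<1$, and let $P$ be a finite multiset covered by $K\ge k$ balls of radius $r$. Then $P$ has a partition into at most $\Xi Kh^{-d}$ cells such that every query $C$ and every $H\ge r$ satisfy*
$$|g(x)|\le\Xi\,r\,(D(x)+r)^{z-1}\quad\text{for all }x\in P,\tag{7}$$
$$\sum_{x\in P:\,D(x)\le H}g(x)^2\le\Xi\,h^3r^2\sum_{x\in P}\min\{D(x)+r,H\}^{2z-2}.\tag{8}$$

**Lemma 4.7.** *Let $h=(s/V)^{1/(d+3)}$, and suppose $\lambda^2h^3<1$. Then $\tilde O(dk)$ runs of an estimator can be performed with $\tilde O(\lambda^2dkVh^3)$ bits.*

*Proof.* Since $h^3<1/4$ and $h^{d+3}\ge1/V$, we have $d=O(\log V)$. Thus $d$ and $\Xi$ are $\tilde O(1)$.

For each radius $r$, the multiset $\{x\in X_i:r_x=r\}$ is covered by $K=\max\{|A|,k\}$ balls of radius $r$. Site $i$ finds such a cover, which it can do without knowing $A$, and applies Lemma 4.6. It sends the size and coordinate sum of every cell, using $O(d\lambda)$ bits per cell. This is done once, and it costs
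$$\tilde O(s\lambda\cdot kh^{-d}\cdot d\lambda)=\tilde O(\lambda^2dkVh^3)$$
bits in total. The coordinator now knows $\sum_xD(\bar x)^z$ for every query.

To estimate the last sum in (6), draw a sample $x$. Its site sends $x$, $r_x$ and the index of its cell, which takes $\tilde O(\lambda)$ bits. Let $\beta=\eta/\Xi$ with $\Xi\ge1$ as in (7), and put
$$Z=\mathbf 1[D(x)\le r_x/\beta]\;\hat\Phi\,r_x^{-z}g(x).$$

Note that $D(x)+r_x\le2R_x$. A point excluded by the indicator has $r_x<\beta R_x$, so (7) gives $|g(x)|\lesssim\eta R_x^z$. Hence $\mathbb EZ=\sum_xg(x)\pm O(\eta W)$. Next, apply (8) with $H=r/\beta$ to each site and radius, and then apply Lemma 4.3. This gives $\mathbb EZ^2\le h^3\tilde O(\Gamma)W^2$.

Let $\operatorname{Est}(C)$ be $\sum_xD(\bar x)^z$ plus the mean of $\tilde O(Vh^3)$ copies of $Z$. Here $Vh^3=sh^{-d}\ge1$. Then (3) holds, and one run costs $\tilde O(\lambda Vh^3)$ bits. ∎

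*Proof of Theorem 1.2.* Run the protocol of Figure 2. Since $T\ge dk\min\{s,V\}$, Section 4.1 costs $\tilde O(s+dk\log\Delta+T)$ bits. The estimates cost $\tilde O(T)$ bits by Lemma 4.5 or Lemma 4.7. Lemma 4.4 gives the coreset, and the total failure probability is at most $0.04$. Lemma 2.4 removes the public coins. ∎

## 5 Clustering Protocols in the Coordinator Model

Sending the anchors to all sites would cost about $sdk\log\Delta$ bits. However, the sites use the coordinates of the anchors only in Step 2 of Lemma 4.1. We implement that step with distance tests in the style of [KOR00].

**Lemma 5.1.** *Suppose a site holds $y\in[\Delta]^d$, and the coordinator holds a nonempty set $A\subseteq[\Delta]^d$ of size $\tilde O(k)$. With $\tilde O(1)$ bits and failure probability at most $1/(200sk)$, they can find the index of some $a\in A$ and a number $\rho$ with $\|y-a\|\le\rho\le16\operatorname{dist}(y,A)$.*

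*Proof.* Consider the scales $\tau=2^j$ for $0\le j\le\lceil\log_2(8\sqrt d\Delta)\rceil$. At scale $\tau$, hash a point $u$ to the bit $\lfloor\langle\omega,u\rangle/\tau+\zeta\rfloor\bmod2$. Here $\omega$ is a public standard Gaussian vector, and $\zeta$ is public and uniform in $[0,1]$.

Two points at distance $t\tau$ receive different bits with probability $p(t)=\mathbb E\operatorname{dist}(t\omega_1,2\mathbb Z)$. We have $p(t)\le t$. Also $\operatorname{dist}(v,2\mathbb Z)\ge(1-\cos\pi v)/\pi$, so $p(t)\ge(1-e^{-\pi^2t^2/2})/\pi>0.3$ for $t\ge1$.

To test a scale, the site sends $\tilde O(1)$ independent hash bits of $y$. An anchor *passes* if it disagrees on at most a fifth of them. By Hoeffding's inequality, the following holds for all anchors and scales with the required probability: an anchor within $\tau/8$ of $y$ passes, and an anchor at distance at least $\tau$ fails.

If an anchor passes at scale $1$, it equals $y$, and we take $\rho=0$. Otherwise, since all anchors pass at the top scale, binary search finds $j$ such that some anchor $a$ passes at $2^j$ and none passes at $2^{j-1}$. Then $\|y-a\|<2^j<16\operatorname{dist}(y,A)$, and we take $\rho=2^j$. ∎

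*Proof of Theorem 1.1.* Run the protocol of Section 4, with every message addressed to the coordinator alone. Three changes are needed.

- Step 2 of Lemma 4.1 uses Lemma 5.1. The active set halves in each round, so there are at most $2sk$ calls.
- Each site sends its local counts, rounded to powers of $1+\eta$. This replaces Lemma 4.2.
- The coordinator sends the exponents of the numbers $\underline r_a$ to every site.

Each change costs $\tilde O(sk)$ bits. Every search threshold and sampling request sent to a site has $\tilde O(1)$ bits. In both estimators, a site needs only its own points, their radii and the indices of their anchors. The total cost is $\tilde O(sk+dk\log\Delta+T)$, and the failure probability is at most $0.05$. Lemma 2.4 removes the public coins. ∎

## 6 Lower Bounds

### 6.1 Estimating a Sum of Bit Vectors

The following lemma is a form of the standard fact that many sites cannot cheaply estimate a sum to within less than its standard deviation; compare [HY14].

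**Lemma 6.1.** *Let $c_0=10^{-5}$. Suppose site $i$ holds $\sigma_i\in\{0,1\}^M$, and let $S=\sum_{i=1}^s\sigma_i$. In either model, a protocol that on every input outputs $\hat S$ with $\|\hat S-S\|_1\le c_0M\sqrt s$ with probability at least $2/3$ uses $\Omega(sM)$ bits.*

*Proof.* Repeat the protocol $O(1)$ times, and return an output that is within $2c_0M\sqrt s$ of more than half of the outputs. The error is then at most $3c_0M\sqrt s$, except with probability $c_0$. Fix all coins so that this holds for uniformly random inputs. The expected fraction of coordinates $p$ with $|\hat S_p-S_p|\ge\sqrt s/5$ is then at most $16c_0$.

Suppose the transcript $\Pi$ has at most $sM/100$ bits. Subadditivity of entropy gives $\sum_{i,p}(1-H(\sigma_{i,p}\mid\Pi))\le sM/100$. Call a bit *balanced* for a transcript if its conditional mean lies in $[1/4,3/4]$. An unbalanced bit has lost more than $0.18$ bits of entropy. So for a random transcript and a uniform $p$, with probability at least $1/2$, at least half of the bits $\sigma_{1,p},\dots,\sigma_{s,p}$ are balanced.

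Fix such a transcript and coordinate. The inputs with a given transcript form a product set, so the sites remain independent. Thus $Z=S_p-\hat S_p$ is a constant plus a sum of independent bits, with variance $v\ge3s/32$. Its fourth central moment is at most $3v^2+v\le14v^2$. Hence $\mathbb EZ^4\le112(\mathbb EZ^2)^2$, and the Paley–Zygmund inequality gives $\Pr[Z^2\ge v/2]\ge1/448$.

Since $\sqrt{v/2}\ge\sqrt s/5$, the expected fraction above is at least $1/896>16c_0$. This is a contradiction. ∎

### 6.2 From Clustering Costs to Hyperplane Distances

Let $\kappa=\lfloor k/2\rfloor$. A *configuration* is a tuple $(P_1,\dots,P_\kappa)$ of multisets, each with exactly $m$ points in the unit ball. To obtain its *dataset*, translate $P_j$ by $o_j=(10j/\varepsilon)e_1$ and round every point to the lattice $(\varepsilon/\sqrt d)\mathbb Z^d$. After a fixed scaling and shift, the dataset lies in $[\Delta]^d$.

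For two configurations $P$ and $P'$, define
$$\psi_j(\theta,b)=\sum_{x\in P_j}|\langle\theta,x\rangle-b|-\sum_{x\in P_j'}|\langle\theta,x\rangle-b|,\qquad\delta_j=\max_{\|\theta\|=1,\ |b|\le1}|\psi_j(\theta,b)|.$$
Because $|P_j|=|P_j'|$, allowing all real $b$ does not change $\delta_j$.

**Lemma 6.2.** *If the datasets of $P$ and $P'$ have a common $(1+\varepsilon)$-coreset, then $\sum_j\delta_j\lesssim\varepsilon\log^2(1/\varepsilon)\,\kappa m$.*

*Proof.* Fix unit vectors $\theta_j$ and numbers $b_j\in[-1,1]$. For $\tau\in[\varepsilon,1/10]$, consider the query with the $2\kappa$ centers $o_j+(b_j\pm1/\tau)\theta_j$. Each group is served by its own two centers.

For a point $x$ of group $j$, put $u=\langle\theta_j,x\rangle-b_j$ and $v=\|x-b_j\theta_j\|^2$. Before rounding, its cost multiplied by $\tau^z$ is
$$f_x(\tau)=(1-2\tau|u|+\tau^2v)^{z/2}.$$
Rounding changes this by $O(\varepsilon)$. Since $|u|\le2$ and $v\le4$, the function $f_x$ is analytic and bounded by $2^{z/2}$ on the complex disc $|\tau|\le1/5$.

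Let $F=\frac1{\kappa m}\sum_j\big(\sum_{x\in P_j}f_x-\sum_{x\in P_j'}f_x\big)$. The common coreset gives $|F|\lesssim\varepsilon$ on $[\varepsilon,1/10]$. By Cauchy's estimates, $F'$ is bounded on $[0,1/10]$, so $|F|\lesssim\varepsilon$ on that whole interval. By the same estimates, the Taylor polynomial of $F$ at $0$ of degree $q=\lceil\log_2(1/\varepsilon)\rceil$ is within $O(\varepsilon)$ of $F$ there.

Markov's inequality for polynomials states that a polynomial $p$ of degree $q$ satisfies $|p'(0)|\le20q^2\max_{[0,1/10]}|p|$. Therefore
$$\frac z{\kappa m}\Big|\sum_j\psi_j(\theta_j,b_j)\Big|=|F'(0)|\lesssim\varepsilon\log^2(1/\varepsilon).$$
Finally, $\psi_j(\theta,1)=-\psi_j(\theta,-1)$, so $\delta_j\le\max\psi_j-\min\psi_j$. Apply the last display once to the maximizers and once to the minimizers. ∎

The next lemma bounds $\delta_j$ from below by an energy argument in the spirit of Alexander [Ale90]. For fixed $d$, similar bounds follow from spherical harmonics [BLM89, LLW23]. We need the dependence on $d$ to be polynomial.

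**Lemma 6.3.** *Let $\nu$ be a signed measure supported on at most $4N$ points of the unit ball, at mutual distances at least $h$. Suppose $\int d\nu=0$ and $\int x\,d\nu=0$. Let $\psi(\theta,b)=\int|\langle\theta,x\rangle-b|\,d\nu(x)$ for unit vectors $\theta$. Then*
$$\sum_x\nu(x)^2\lesssim(d\ln(8N))^{3/2}\,h^{-3}\max|\psi|^2.$$

*Proof.* Fix $\theta$. As a function of $b$, $\psi$ vanishes outside $[-1,1]$. Its distributional second derivative is twice the projection of $\nu$ onto $\theta$. Also, $\psi$ is the second derivative of $\frac16\int|\langle\theta,x\rangle-b|^3d\nu(x)$. Integrating by parts twice gives
$$\int\psi(\theta,b)^2\,db=\frac13\iint|\langle\theta,x-y\rangle|^3\,d\nu(x)\,d\nu(y).$$
Average over a uniform unit vector $\theta$, and use $\mathbb E|\langle\theta,e_1\rangle|^3\ge d^{-3/2}$. This yields
$$\iint\|x-y\|^3\,d\nu\,d\nu\le6d^{3/2}\max|\psi|^2.$$

By scaling, $\rho^3=c'\int_0^\infty(e^{-t\rho^2}-1+t\rho^2)\,t^{-5/2}dt$ for an absolute constant $c'>0$. The moment conditions give $\iint d\nu\,d\nu=\iint\|x-y\|^2d\nu\,d\nu=0$. Hence
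$$\iint\|x-y\|^3\,d\nu\,d\nu=c'\int_0^\infty t^{-5/2}\iint e^{-t\|x-y\|^2}\,d\nu\,d\nu\,dt.$$
The Gaussian kernel is positive semidefinite, so the inner integral is nonnegative. For $t\ge t_0=\ln(8N)/h^2$, the off-diagonal entries in each row of the kernel matrix sum to at most $1/2$. The inner integral is then at least $\frac12\sum_x\nu(x)^2$. Integrating over $t\ge t_0$ proves the lemma. ∎

### 6.3 Proof of Theorem 1.3

For the main term, we encode vectors $\sigma_1,\dots,\sigma_{s'}\in\{0,1\}^M$ as a configuration, for some $s'\le s$. The points of site $i$ depend only on $\sigma_i$. We show that two inputs whose datasets have a common coreset have sums $S$ and $S'$ with
$$\|S-S'\|_1\le c_0M\sqrt{s'}.\tag{9}$$
Given a coreset, one can output the sum of any input for which that coreset is valid. Lemma 6.1 then gives a lower bound of $\Omega(s'M)$. Below, $c>0$ is a small constant that depends on $z$.

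**Case $d<4\log_2(1/\varepsilon)$.** Set
$$V_0=\Big\lfloor\frac c{\varepsilon^2\log^7(1/\varepsilon)}\Big\rfloor,\quad s'=\min\{s,V_0\},\quad N=\Big\lfloor\Big(\frac{V_0}{s'}\Big)^{d/(d+3)}\Big\rfloor,\quad h=\frac{(2N)^{-1/d}}4.$$
By a volume argument, the ball of radius $1/4$ around $e_1/2$ contains $2N$ points at mutual distances at least $h$. Call them $x_{p,0}$ and $x_{p,1}$, for $p\in[N]$.

Let $M=\kappa N$. If bit $(j,p)$ of $\sigma_i$ equals $b$, site $i$ adds $x_{p,b}$ and $-x_{p,b}$ to $P_j$. Thus $m=2s'N$.

For two inputs, the difference $\nu_j$ of the counting measures of $P_j$ and $P_j'$ satisfies the hypotheses of Lemma 6.3. Moreover, $\nu_j(x_{p,1})=S_{j,p}-S'_{j,p}$. By Cauchy–Schwarz and Lemmas 6.3 and 6.2,
$$\|S-S'\|_1\lesssim\sqrt N\,\log^{3/2}(1/\varepsilon)\,N^{3/(2d)}\sum_j\delta_j\lesssim M\sqrt{s'}\cdot\varepsilon\log^{7/2}(1/\varepsilon)\sqrt{s'N^{1+3/d}}.$$
Since $s'N^{1+3/d}\le V_0$, this proves (9). The resulting bound is
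$$\Omega(ks'N)=\Omega\big(kV_0\,(s'/V_0)^{3/(d+3)}\big).$$
It has the claimed form, because $s'/V_0\ge\min\{1,s\varepsilon^2\}$ and $d=O(\log(1/\varepsilon))$.

**Case $d\ge4\log_2(1/\varepsilon)$.** One site suffices, so let $s'=1$. We use parities on the Boolean cube, as in the related arguments of [LWW21, HHLX26]. Let $q$ be the largest integer with $2^q\le c\varepsilon^{-2}/\log^8(1/\varepsilon)$, and let $d'=d-q\ge d/2$.

The input consists of vectors $w_j(y)\in\{0,1\}^{d'}$, for $j\in[\kappa]$ and $y\in\{0,1\}^q$. So $M=\kappa2^qd'$. Group $P_j$ has the $m=2^q$ points
$$x_y=\Big(\frac y{2\sqrt q},\ \frac{w_j(y)}{2\sqrt{d'}}\Big).$$

Fix $j$ and two inputs, and let $u(y)=w_j(y)-w_j'(y)$. Take $\omega\in\{0,1\}^q$, an integer $t$ and a unit vector $v\in\mathbb R^{d'}$. The affine function $x\mapsto\langle(2\sqrt q\,\omega,v),x\rangle-t+\frac12$ has a gradient of norm at most $3q$. Its value at $x_y$ is
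$$\langle\omega,y\rangle-t+\frac12+\frac{\langle v,w_j(y)\rangle}{2\sqrt{d'}}.$$
The last term has absolute value at most $1/2$, so it cannot reverse the sign. By the definition of $\delta_j$, maximizing over $v$ gives
$$\Big\|\sum_y\operatorname{sgn}\big(\langle\omega,y\rangle-t+\tfrac12\big)\,u(y)\Big\|\le6q\sqrt{d'}\,\delta_j.$$

Half the difference of the signs for $t$ and $t+1$ is the indicator of $\langle\omega,y\rangle=t$. An alternating sum over $t=0,\dots,q$ therefore gives $\|\sum_y(-1)^{\langle\omega,y\rangle}u(y)\|\le12q^2\sqrt{d'}\,\delta_j$ for every $\omega$. By Parseval's identity, the same bound holds for $(\sum_y\|u(y)\|^2)^{1/2}$. Cauchy–Schwarz and Lemma 6.2 now yield
$$\|S-S'\|_1\le12q^22^{q/2}d'\sum_j\delta_j\lesssim M\cdot2^{q/2}\varepsilon\log^4(1/\varepsilon).$$
This proves (9), and the bound is $\Omega(M)=\Omega(dk\varepsilon^{-2}/\log^8(1/\varepsilon))$.

**The remaining terms.** These are known [ZTHH24, CSWZ16], and we recall the reasons. A coreset reveals which queries have cost zero. It therefore identifies any input of $k$ distinct grid points. There are at least $\Delta^{dk/2}$ such inputs, which gives $\Omega(dk\log\Delta)$.

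Next, fix distinct grid points $p_0,\dots,p_k$. Given sets $I_1,\dots,I_s\subseteq[k]$, let site $i$ hold $\{p_j:j\in[k]\setminus I_i\}$, and give $p_0$ to site $1$. The query made of all these locations except $p_j$ has cost zero exactly when $j\in\bigcap_iI_i$. Deciding whether this intersection is empty with bounded error needs $\Omega(sk)$ bits in the coordinator model when $s=\Omega(\log k)$ [BEO+13]. For smaller $s$, the bound $\Omega(dk\log\Delta)$ already implies $\Omega(sk)$.

Finally, the same reduction computes the AND of $s$ bits, one per site. On the all-ones input, each site must speak with probability at least $1/3$, since otherwise a change of its bit would go unnoticed. This gives $\Omega(s)$ in both models. ∎

## References

- [Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.
- [BEL13] M.-F. Balcan, S. Ehrlich, Y. Liang. Distributed $k$-means and $k$-median clustering on general topologies. NeurIPS 2013.
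- [BEO+13] M. Braverman, F. Ellen, R. Oshman, T. Pitassi, V. Vaikuntanathan. A tight bound for set disjointness in the message-passing model. FOCS 2013.
- [BLM89] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- [CLSS22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. STOC 2022.
- [Coh97] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.
- [CSS21] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.
- [CSWZ16] J. Chen, H. Sun, D. P. Woodruff, Q. Zhang. Communication-optimal distributed clustering. NeurIPS 2016.
- [CW89] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.
- [CWWZ26] V. Cohen-Addad, L. Wang, D. P. Woodruff, S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615.
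- [DGM+21] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR 2021.
- [Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- [Gil08] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- [HHLX26] J. Hu, L. Huang, J. Li, B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373.
- [HLW24] L. Huang, J. Li, X. Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. STOC 2024.
- [HY14] Z. Huang, K. Yi. The communication complexity of distributed $\varepsilon$-approximations. FOCS 2014.
- [KOR00] E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 2000.
- [LLW23] Y. Li, H. Lin, D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. arXiv:2211.07132.
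- [LMPV17] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
- [LWW21] Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543.
- [Mat96] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
- [MP04] R. R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.
- [New91] I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.
- [WWXZ26] L. Wang, D. P. Woodruff, S. Xie, S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650.
- [WXZ26] D. P. Woodruff, S. Xie, S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270.
- [ZHL25] Z. Zukerman, B. Hamoud, K. Y. Levy. Beyond communication overhead: a multilevel Monte Carlo approach for mitigating compression bias in distributed learning. arXiv:2507.05508.
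- [ZTHH24] X. Zhu, Y. Tian, L. Huang, Z. Huang. Space complexity of Euclidean clustering. arXiv:2403.02971.

## A Partitioning the Local Data

### A.1 Convex Functions

For a cell $Q$ with centroid $\bar x_Q$, let $J_Q(f)=\frac1{|Q|}\sum_{x\in Q}f(x)-f(\bar x_Q)$. This quantity is linear in $f$, and it is nonnegative for convex $f$. The proof of the next auxiliary lemma combines Dudley's approximation argument [Dud74] with the reweighting method of Chazelle and Welzl [CW89].

**Lemma A.1.** *Let $0<h\le1/2$. Every multiset of $m$ points in the unit ball has a partition into at most $\Xi(26/h)^d$ cells of diameter at most $h$, such that $\sum_Q|Q|J_Q(f)\le\Xi h^2m$ for every convex $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$.*

*Proof.* If $d=1$, sort the points and cut them into $O(1/h)$ consecutive blocks of diameter at most $h$. Make each block a singleton or of size at most $hm$. On a block, $J_Q(f)$ is at most $h$ times the increase of the right derivative of $f$ across it. These increases sum to at most $2$, which proves the claim. From now on, let $d\ge2$.

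**One function.** Let $f$ be convex and $1$-Lipschitz, and fix a subgradient $\nabla f(x)$ at each $x$. The map $x\mapsto x+\nabla f(x)$ sends the unit ball into the ball of radius $2$. For $t\le1$, split that ball into at most $(9/t)^d$ parts of diameter at most $t$.

Suppose $x$ and $y$ are sent to the same part. Since $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge0$, expanding the squared distance between their images gives $\|x-y\|\le t$ and
$$0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le t^2.$$
This has two consequences.

(a) The unit ball splits into at most $(9/h)^d$ sets, such that a cell inside any one of them has diameter at most $h$ and $J_Q(f)\le h^2$.

(b) For $0<\tau\le1$ there is a family $\mathcal F_\tau$ of convex $1$-Lipschitz functions with
$$\ln|\mathcal F_\tau|\lesssim d\log(2/\tau)\,(26/\sqrt\tau)^d,$$
such that every convex $1$-Lipschitz $f$ with $f(0)=0$ is within $\tau/4$ of a member on the unit ball. To see this, take $t^2=\tau/8$ and replace $f$ by the maximum of one tangent plane per part. Then round the slopes, inside the unit ball, and the intercepts to precision $\tau/16$.

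**One phase.** Let $N=\lceil(26/h)^d\rceil$, and let $\mathcal T$ be the set of powers of two in $[h^2,1]$. Suppose $m'\ge2N$ points remain. We extract $N$ cells of $q=\lfloor m'/(2N)\rfloor$ points each, one at a time.

For $\tau\in\mathcal T$ and $f\in\mathcal F_\tau$, let $b_\tau(f)$ count the cells extracted so far in this phase with $J_Q(f)>\tau/2$. Put
$$\Psi_\tau=\sum_{f\in\mathcal F_\tau}2^{b_\tau(f)},\qquad F=\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}\sum_{f\in\mathcal F_\tau}\frac{2^{b_\tau(f)}}{\Psi_\tau}\,f.$$
The function $F$ is convex and $1$-Lipschitz, and at least $qN$ points remain throughout the phase. By (a) and the pigeonhole principle, some $q$ remaining points form a cell $Q$ of diameter at most $h$ with $J_Q(F)\le h^2$. We extract this cell.

By linearity, nonnegativity and Markov's inequality, each $\Psi_\tau$ grows by a factor of at most $1+2|\mathcal T|h^2/\tau$. At the end of the phase,
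$$b_\tau(f)\lesssim\ln|\mathcal F_\tau|+N|\mathcal T|h^2/\tau\le\Xi Nh^2/\tau.$$
The last step uses $(26/\sqrt\tau)^d\le N(h^2/\tau)^{d/2}\le Nh^2/\tau$, which holds because $d\ge2$.

Now let $f$ be any convex $1$-Lipschitz function. Subtracting $f(0)$ and passing to its approximation in $\mathcal F_\tau$ changes each $J_Q(f)$ by at most $\tau/2$. So at most $\Xi Nh^2/\tau$ cells of the phase have $J_Q(f)>\tau$. Since $J_Q(f)\le h$ always, summing over $\tau\in\mathcal T$ gives $\sum_Q|Q|J_Q(f)\le\Xi h^2qN$ for this phase.

**All phases.** A phase removes $qN\ge m'/4$ points. After $O(\log(1/h))$ phases, either fewer than $2N$ points remain, or at most $hm$ remain. In the first case, make them singletons. In the second, split them into at most $(9/h)^d$ cells of diameter at most $h$, which contribute at most $h^2m$. Adding the contributions proves the lemma. ∎

### A.2 Proof of Lemma 4.6

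If the cell of $x$ has diameter at most $\delta$, then the definition of $g$ gives
$$|g(x)|\le2z\,\delta\,\max\{D(x),D(\bar x)\}^{z-1}\le2z\,\delta\,(D(x)+\delta)^{z-1}.\tag{10}$$
If $h>1/520$, use one cell for each of the $K$ balls. Both (7) and (8) then follow from (10). It remains to prove the lemma for $h\le1/2$ with $\Xi K(260/h)^d$ cells, because we can then apply it with $260h$ in place of $h$.

**A decomposition into cubes.** Start from a grid of half-open cubes of side $2r$. At most $2^dK$ of them meet $P$, and we keep only these. For a cube $B$, let $3B$ and $5B$ be its concentric dilates. Let $I=\lceil2\log_2(1/h)\rceil$. Recursively split a cube $B$ of depth less than $I$ into $2^d$ children whenever $5B$ contains more than $|P|/k$ points of $P$.

At each depth, a point lies in $5B$ for at most $5^d$ cubes $B$. So at most $5^dk$ cubes are split per depth, and there are at most $\Xi10^dK$ leaves. Call a leaf *small* if it has depth $I$, and *regular* otherwise.

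The points in a small leaf form one cell. In a regular leaf of diameter $\rho$, apply Lemma A.1 scaled by $\rho$. This gives at most $\Xi K(260/h)^d$ cells, and they do not depend on the query. All cells have diameter at most $2r\sqrt d$, so (10) proves (7).

**Few centers are near a typical leaf.** Fix a query $C$. For a regular leaf $B$, let $k_B=|C\cap3B|$. Fix a center $c$ and a depth. The regular leaves $B$ of that depth with $c\in3B$ all lie in $5B_0$, where $B_0$ is any one of them. Since $B_0$ was not split, together they hold at most $|P|/k$ points. Therefore
$$\sum_{B\text{ regular}}k_B\,|P\cap B|\le I\,|P|.\tag{11}$$

**The cost is a difference of convex functions.** Let $B$ be a leaf with center $o$, side $\ell$ and diameter $\rho=\ell\sqrt d$. Put $D_B=\rho+\sup_{u\in B}D(u)$ and $\phi_c(u)=\|u-c\|^z$. If $B$ is regular, define on $B$
$$f_1(u)=\begin{cases}\ell^{z-2}\|u-o\|^2+\sum_{c\in C\cap3B}\phi_c(u)&z\le2,\\ z^2D_B^{z-2}\|u-o\|^2&z>2.\end{cases}$$
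Let $c$ be a center that is nearest to some point of $B$. Then $f_1-\phi_c$ is convex on $B$, by one of three cases.

- If $z\le2$ and $c\in3B$, then $\phi_c$ is one of the convex summands of $f_1$.
- If $z\le2$ and $c\notin3B$, then $\|u-c\|\ge\ell$ on $B$. The eigenvalues of the Hessian of $\phi_c$ are therefore at most $z\ell^{z-2}\le2\ell^{z-2}$.
- If $z>2$, then $\|u-c\|\le D_B$ on $B$. The eigenvalues are therefore at most $z(z-1)D_B^{z-2}$.

The function $f_2=f_1-D^z$ is the maximum of $f_1-\phi_c$ over these centers, so it is convex on $B$. Both $f_1$ and $f_2$ are $L_B$-Lipschitz on $B$, where
$$L_B\lesssim\sqrt d\,D_B^{z-1}+k_B\,\rho^{z-1}.$$
Each extends to a convex $L_B$-Lipschitz function on $\mathbb R^d$, namely $x\mapsto\inf_{u\in B}(f_i(u)+L_B\|x-u\|)$.

Consider a cell $Q$ in $B$ with centroid $\bar x$, and let $c$ be the center that defines $\xi(\bar x)$. Differentiate $f_1$ term by term at $\bar x$ to get a subgradient $\xi_1$, using $0$ for any term that is not differentiable there. Then $\xi_2=\xi_1-\xi(\bar x)$ is a subgradient of $f_1-\phi_c$ at $\bar x$. It is also a subgradient of $f_2$, because $f_2\ge f_1-\phi_c$ with equality at $\bar x$.

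Hence $g=g_1-g_2$ on $Q$, where
$$g_i(x)=f_i(x)-f_i(\bar x)-\langle\xi_i,x-\bar x\rangle\ge0,\qquad\sum_{x\in Q}g_i(x)=|Q|\,J_Q(f_i).$$
Lemma A.1 gives $\sum_{x\in P\cap B}|g(x)|\le\Xi h^2\rho L_B|P\cap B|$. By (10), also $|g(x)|\le2zh\rho D_B^{z-1}$. If $k_B\ge1$, then $D_B\le3\rho$. Multiplying the two bounds and using $\rho\le2r\sqrt d$, we obtain
$$\sum_{x\in P\cap B}g(x)^2\le\Xi h^3\,|P\cap B|\,\big(r^2D_B^{2z-2}+k_Br^{2z}\big).\tag{12}$$
A small leaf has $\rho\le2\sqrt d\,h^2r$. For such a leaf, (10) directly gives (12) with $k_B$ replaced by $0$.

**Summing over the leaves.** Only leaves that contain a point with $D\le H$ contribute to (8). In such a leaf, every $x\in P\cap B$ satisfies
$$D_B\le\min\{D(x),H\}+2\rho\lesssim\sqrt d\,\min\{D(x)+r,H\}.$$
So the first terms in (12) sum to at most the right side of (8). By (11), the second terms sum to at most $\Xi h^3r^{2z}|P|$. This is also bounded by the right side of (8), because $r\le\min\{D(x)+r,H\}$. ∎
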